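# AN OSGOOD TEST FOR SADDLE POINT PROBLEMS REGULARIZED WITH TWO PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean spaces, Tikhonov regularization recovers a unique saddle point of a concave/convex function, however the parameters $\varepsilon,\sigma$ of the two players tend to zero. We determine what remains true without uniqueness, or in Hilbert spaces. Under quadratic regularization of a solvable problem, the maximizing component converges to the solution of least norm outside a *thin* set of parameters. A monotone curve $\varepsilon=e(\sigma)$ is thin exactly when $\int_0 d\sigma/e(\sigma)<\infty$. Conversely, along any thin set the regularized solutions can diverge, even for a smooth function in the plane. In infinite dimensions they need not even determine a unique saddle point. The same test governs the penalty estimates of Lagrange multipliers in convex programming.

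*Mathematics Subject Classification.* 49K40, 49K35, 90C31.

*Key words and phrases.* Saddle point problem, Tikhonov regularization, thin set, Lagrange multiplier.

## 1. Introduction

Let $X,Y$ be nonempty sets and let $f:X\times Y\to\mathbb R$. A pair $(\bar x,\bar y)$ is a saddle point of $f$ if
$$f(x,\bar y)\le f(\bar x,\bar y)\le f(\bar x,y)\qquad\text{for all }x\in X,\ y\in Y.$$
The saddle points form a product $S=S_X\times S_Y$, on which $f$ has a constant value $v$. We call the problem *solvable* if $S\ne\emptyset$.

Given lower bounded functions $g:Y\to\mathbb R$, $h:X\to\mathbb R$ and a parameter $p=(\varepsilon,\sigma)\in Q:=(0,\infty)^2$, put
$$f_p(x,y)=f(x,y)+\varepsilon g(y)-\sigma h(x),$$
$$\alpha_p(x)=\inf_{y}f_p(x,y),\qquad \beta_p(y)=\sup_{x}f_p(x,y),\qquad \omega_p(x,y)=\beta_p(y)-\alpha_p(x).$$
The gap $\omega_p$ is nonnegative, and its zeros are the saddle points of $f_p$.

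By the *Hilbert setting* we mean the following:

- $X$ and $Y$ are closed convex subsets of Hilbert spaces;
- $f$ is *concave/convex*, that is, concave and upper semicontinuous in $x$, convex and lower semicontinuous in $y$;
- $g(y)=\frac12\|y\|^2$ and $h(x)=\frac12\|x\|^2$.

Then $f_p$ is strongly concave in $x$ and strongly convex in $y$, so it has exactly one saddle point $(x_p,y_p)$ ([ET, Chapter VI]). If the problem is solvable, $\bar x$ and $\bar y$ denote in this setting the elements of least norm of $S_X$ and $S_Y$.

Caprari and Lucchetti, developing the well-posedness concept of [CM], proved a result ([CL, Theorem 4.3 and Remark 4.1]) which contains the following statement.

*If $X,Y$ are Euclidean spaces and the concave/convex function $f$ has only one saddle point, then $(x_p,y_p)$ converges to it as $p\to0$.*

No relation between $\varepsilon$ and $\sigma$ is required. We ask how much of this freedom survives when uniqueness or finite dimension is given up.

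If $\varepsilon=\sigma$, the classical theorem of Browder [Br] on regularized monotone problems gives $(x_p,y_p)\to(\bar x,\bar y)$ for every solvable problem in the Hilbert setting (see also [BC, Chapter 23]). The usual proof extends to parameters whose ratio stays between two positive constants. The same limit is the target of regularized dynamics such as those in [BCNR, LX]. Distinct primal and dual parameters are used in [KNS]. Regularization of one player only is studied in [ASAI] for bilinear games on polytopes, and [TLMO] studies the limit along rays of the value of a semidefinite program perturbed with two parameters. We know of no earlier characterization, without a bound on the ratio, of the parameter sets that work for every solvable problem. It turns out to depend on an area.

**Definition 1.1.** For $E\subset Q$, let $A(E)$ be the Lebesgue measure of the open set
$$\bigcup_{(\varepsilon,\sigma)\in E}(0,\sigma)\times(0,1/\varepsilon).$$
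Put $E_r=E\cap(0,r)^2$. The set $E$ is *thin* if $A(E_r)<\infty$ for some $r>0$.

Integrating over vertical sections, with $\sup\emptyset=0$, we have
$$A(E)=\int_0^\infty k_E(s)\,ds,\qquad k_E(s)=\sup\{1/\varepsilon:(\varepsilon,\sigma)\in E,\ \sigma>s\}.\tag{1}$$

**Proposition 1.1.**

1. *Subsets and finite unions of thin sets are thin.*
2. *If $E$ is thin, then $A(E_r)\to0$ as $r\to0$, and $\sigma/\varepsilon\to0$ as $p\to0$ in $E$.*
3. *If $e$ is positive and nondecreasing on $(0,1)$ and $e(0+)=0$, the curve $\varepsilon=e(\sigma)$ is thin if and only if $\int_0^1d\sigma/e(\sigma)<\infty$.*
4. *If $\varepsilon_n,\sigma_n$ are nonincreasing and tend to $0$, the set $\{(\varepsilon_n,\sigma_n)\}$ is thin if and only if $\sum_n(\sigma_n-\sigma_{n+1})/\varepsilon_n<\infty$.*

*Proof.* The function $A$ is monotone and subadditive, which gives 1. If $A(E_{r_0})<\infty$, $r\le r_0$ and $p\in E_r$, then $\sigma/\varepsilon\le A(E_r)\le\int_0^rk_{E_{r_0}}$, which gives 2. In 3, the integrand of (1) is $1/e(s)$ for almost every small $s$. In 4, it is $1/\varepsilon_n$ on $(\sigma_{n+1},\sigma_n)$. □

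Thus a curve fails to be thin exactly when $e$ satisfies Osgood's uniqueness condition for differential equations. For instance, the curve $\varepsilon=\sigma(\log(1/\sigma))^a$ is thin if and only if $a>1$.

In Section 2 we prove an area estimate with the best constant, which needs no convexity. In Section 3 we deduce that, for every solvable problem in the Hilbert setting, $x_p\to\bar x$ outside a thin set. In Section 4 we show that convergence can fail along the whole of any given thin set, as soon as either hypothesis of Caprari and Lucchetti is dropped. Section 5 treats convex programming. The word "thin" is borrowed from the boundary theory of superharmonic functions [LF], where limits also exist outside small exceptional sets. No result of that theory is used.

We state most results for $x_p$. The statements for $y_p$ follow by changing the sign of $f$ and exchanging the players, and hence $\varepsilon$ and $\sigma$.

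## 2. An area estimate

In this section $X$ and $Y$ are arbitrary sets and $(\bar x,\bar y)$ is any saddle point of $f$. We begin by summing saddle inequalities along a chain of parameters, somewhat as in the proof of cyclic monotonicity of subgradients [Ro, Section 24].

**Lemma 2.1.** *Let $p_i=(\varepsilon_i,\sigma_i)\in Q$, $1\le i\le n$, with $\varepsilon_1\ge\dots\ge\varepsilon_n$, and put $\sigma_{n+1}=0$. Let $(x_i,y_i)\in X\times Y$ have finite gaps $\delta_i=\omega_{p_i}(x_i,y_i)$. Then*
$$\sum_{i=1}^n\frac{\sigma_i-\sigma_{i+1}}{\varepsilon_i}\big(h(x_i)-h(\bar x)\big)\le g(\bar y)-g(y_1)+\sum_{i=1}^n\frac{\delta_i}{\varepsilon_i}.\tag{2}$$

*Proof.* Adding constants to $f$ and $h$, we may assume $v=0$ and $h(\bar x)=0$. Put $u_i=\beta_{p_i}(y_i)/\varepsilon_i$ for $i\le n$, and $u_{n+1}=g(\bar y)$. Since $\beta_{p_i}(y_i)\ge f_{p_i}(\bar x,y_i)\ge\varepsilon_ig(y_i)$, we have $g(y_i)\le u_i$. For $i<n$ it follows that
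$$\begin{aligned}
\varepsilon_iu_i-\delta_i=\alpha_{p_i}(x_i)&\le f_{p_i}(x_i,y_{i+1})\\
&=f_{p_{i+1}}(x_i,y_{i+1})+(\varepsilon_i-\varepsilon_{i+1})g(y_{i+1})-(\sigma_i-\sigma_{i+1})h(x_i)\\
&\le\varepsilon_{i+1}u_{i+1}+(\varepsilon_i-\varepsilon_{i+1})u_{i+1}-(\sigma_i-\sigma_{i+1})h(x_i).
\end{aligned}$$
For $i=n$ we have $\varepsilon_nu_n-\delta_n\le f_{p_n}(x_n,\bar y)\le\varepsilon_nu_{n+1}-\sigma_nh(x_n)$. Hence, for all $i\le n$,
$$\frac{\sigma_i-\sigma_{i+1}}{\varepsilon_i}\,h(x_i)\le u_{i+1}-u_i+\frac{\delta_i}{\varepsilon_i}.$$
Now sum over $i$ and use $u_1\ge g(y_1)$. □

For $\lambda>0$ and $\tau\ge0$, let $B(\lambda,\tau)$ be the set of those $p\in Q$ for which some $(x,y)$ satisfies
$$\omega_p(x,y)\le\tau\sigma,\qquad h(x)\ge h(\bar x)+\lambda .$$

**Theorem 2.1.** *With $G=g(\bar y)-\inf g$, for every $\lambda>0$,*
$$A\big(B(\lambda,0)\big)\le\frac G\lambda,\qquad A\big(B(\lambda,\lambda/4)\big)\le\frac{4G}\lambda .$$

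*Proof.* The rectangles in Definition 1.1 are open, so it is enough to bound $A(P)$ for finite subsets $P$. Delete from $P$ every point whose rectangle lies in the rectangle of another point. The remaining points can be numbered so that both $\varepsilon_i$ and $\sigma_i$ decrease. Then
$$A(P)=\sum_{i=1}^n\frac{\sigma_i-\sigma_{i+1}}{\varepsilon_i},\qquad\sigma_{n+1}=0.$$
The first estimate follows from (2) with $\delta_i=0$.

For the second, keep the point of $P$ with the least $\sigma$, say $\sigma'$, and delete the other points with $\sigma<2\sigma'$. Repeat this with the points not yet considered, and call $P'$ the set of points kept. Doubling the widths of the rectangles of $P'$ covers those of $P$, so $A(P)\le2A(P')$. Along $P'$ we have $\sigma_i\le2(\sigma_i-\sigma_{i+1})$. Therefore (2), applied to $P'$ with $\delta_i\le\lambda\sigma_i/4$, gives
$$\lambda A(P')\le G+\tfrac\lambda2A(P').$$
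Hence $A(P)\le4G/\lambda$. □

The area is exactly the right quantity in the first estimate.

**Proposition 2.1.** *Let $E\subset Q$ be nonempty and bounded, with $A(E)<\infty$. Take $X=[0,1]$, $Y=[0,A(E)]$, $h(x)=x$ and $g(y)=y$. There is a continuous concave/convex $f$, with a saddle point for which $E\subset B(1,0)$ and $G=A(E)$.*

*Proof.* Let $\bar\sigma$ be the supremum of $\sigma$ on $E$, and put $K(s)=\int_s^{\bar\sigma}k_E$. This is a continuous, convex, strictly decreasing map of $[0,\bar\sigma]$ onto $Y$, so its inverse is convex. Let $f(x,y)=xK^{-1}(y)$. Then $(0,A(E))$ is a saddle point, and $G=A(E)$.

Let $p\in E$. Since $k_E\ge1/\varepsilon$ on $(0,\sigma)$, the function $s+\varepsilon K(s)$ is nonincreasing on $[0,\sigma]$. It therefore attains its minimum on $[0,\bar\sigma]$ at some $s^*\ge\sigma$. Consequently $(1,K(s^*))$ is a saddle point of $f_p(x,y)=x(K^{-1}(y)-\sigma)+\varepsilon y$, and $p\in B(1,0)$. □

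## 3. Concave/Convex case in Hilbert spaces

Throughout this section we consider a solvable problem in the Hilbert setting.

**Lemma 3.1.** *Suppose $p_n\to0$ and $\omega_{p_n}(x_n,y_n)\to0$. Then the limit of every weakly convergent subsequence of $\{x_n\}$ lies in $S_X$, and there are $\nu_n\to0$ such that*
$$h(x_n)-h(\bar x)\ge\tfrac14\|x_n-\bar x\|^2-\nu_n .$$

*Proof.* For every $y$ we have $f_{p_n}(x_n,y)\ge f_{p_n}(\bar x,y_n)-\omega_{p_n}(x_n,y_n)$. Since $g,h\ge0$, this gives
$$f(x_n,y)\ge v-\varepsilon_ng(y)-\sigma_nh(\bar x)-\omega_{p_n}(x_n,y_n).\tag{3}$$
The function $f(\cdot,y)$ is weakly upper semicontinuous. So a weak subsequential limit $x^*$ satisfies $f(x^*,y)\ge v$ for all $y$, that is, $x^*\in S_X$. In particular $\langle\bar x,x^*-\bar x\rangle\ge0$.

Next,
$$h(x_n)-h(\bar x)-\tfrac14\|x_n-\bar x\|^2=\tfrac14\|x_n-\bar x\|^2+\langle\bar x,x_n-\bar x\rangle .$$
The right side is nonnegative when $\|x_n-\bar x\|\ge4\|\bar x\|$. Along any bounded subsequence its lower limit is nonnegative, by the first part. □

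**Theorem 3.1.** *There is a thin set $N$ such that $\|x_p-\bar x\|\to0$ as $p\to0$, $p\notin N$. Consequently, if $E$ is not thin,*
$$\liminf_{p\to0,\ p\in E}\|x_p-\bar x\|=0 .$$
*The same holds for any family $(x'_p,y'_p)_{p\in Q}$ of approximate solutions with $\omega_p(x'_p,y'_p)=o(\sigma)$ as $p\to0$.*

*Proof.* We treat the approximate solutions. Let $B^m=\{p:\|x'_p-\bar x\|\ge1/m\}$ and $\lambda=1/(8m^2)$. By Lemma 3.1, the points of $B^m$ close to the origin belong to $B(\lambda,\lambda/4)$. So $B^m$ is thin by Theorem 2.1.

By Proposition 1.1 there is $r_m>0$ with $A((B^m)_{r_m})\le2^{-m}$. The set $N=\bigcup_m(B^m)_{r_m}$ has $A(N)\le1$, and $\|x'_p-\bar x\|<1/m$ on $(0,r_m)^2\setminus N$. Finally, if $E$ is not thin, neither is $E\setminus N$, and so $E\setminus N$ accumulates at the origin. □

For monotone sequences of parameters one need not know which terms are the good ones. An average with weights independent of $f$ converges.

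**Corollary 3.1.** *Let $\varepsilon_n,\sigma_n$ be nonincreasing and tend to $0$, with $\sigma_n\le\varepsilon_n$. Put $w_n=(\sigma_n-\sigma_{n+1})/\varepsilon_n$, and suppose $W_n=w_1+\dots+w_n\to\infty$. Then*
$$\frac1{W_n}\sum_{i=1}^nw_i\|x_{p_i}-\bar x\|^2\to0,\qquad\text{and hence}\qquad\frac1{W_n}\sum_{i=1}^nw_ix_{p_i}\to\bar x .$$

*Proof.* The last weight in (2) exceeds $w_n$ by $\sigma_{n+1}/\varepsilon_n\le1$. Therefore
$$\sum_{i\le n}w_i\big(h(x_{p_i})-h(\bar x)\big)\le g(\bar y)+h(\bar x).$$
Apply Lemma 3.1 and observe that $\sum_{i\le n}w_i\nu_i=o(W_n)$. □

**Remark 3.1.** Unlike Browder's theorem, Theorem 3.1 does not extend to maximal monotone operators. Let $T$ be the normal cone operator of $\{(x,y):x>0,\ xy\ge1\}$. The solution of $0\in T(x,y)+(\sigma x,\varepsilon y)$ has $x=(\varepsilon/\sigma)^{1/4}$. It diverges whenever $\sigma/\varepsilon\to0$, whether or not the set of parameters is thin.

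## 4. Counterexamples on thin sets

We stay in the Hilbert setting. Unless otherwise stated, $E$ is now a thin set accumulating at the origin, and limits are taken as $p\to0$ in $E$. Replacing $E$ by some $E_r$, we assume $E\subset(0,1)^2$ and $A(E)<\infty$.

Say that $p$ has *level* $j\ge1$ if $2^{-j}\le\varepsilon<2^{1-j}$. Let $s_j$ be the supremum of $\sigma$ over the points of $E$ of level $j$, and put $\eta_j=2^js_j$. The union in Definition 1.1 contains the disjoint rectangles $(0,s_j)\times(2^{j-2},2^{j-1})$. Hence
$$\sum_j\eta_j\le4A(E)<\infty.\tag{4}$$
Fix a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$ and is strictly increasing on $[0,1]$.

**Lemma 4.1.** *There is a convex, nonincreasing $C^\infty$ function $c:\mathbb R\to[0,\infty)$, vanishing exactly on $[1,\infty)$, with $|c'|\le1/2$ and with the following property. If $(\varepsilon_n,\sigma_n)\in E$, $\sigma_n\to0$ and $y_n\in\mathbb R$, then*
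$$\liminf_n\frac{|c'(y_n)|}{\varepsilon_n}>0\quad\Longrightarrow\quad\frac{c(y_n)}{\sigma_n}\to\infty.\tag{5}$$

*Proof.* By (4) there is a summable sequence $\zeta_j\ge j^{-2}$ with $\eta_j/\zeta_j\to0$. The numbers $\rho_j=\sum_{i\le j}2^{i-j}\zeta_i$ are summable too, and $\rho_{j+m}\ge2^{-m}\zeta_j$ for $m\ge0$. Put
$$t_j=\sum_{i\ge j}\rho_i,\qquad q(t)=\sum_{j\ge1}2^{-j-1}\chi\Big(\frac{t-t_{j+1}}{\rho_j}\Big),\qquad c(y)=\int_0^{1-y}q(t)\,dt .$$
Since $\rho_j\ge j^{-2}$, the series and all its differentiated series converge uniformly. The function $q$ is nondecreasing, vanishes exactly on $(-\infty,0]$, is at most $1/2$, and satisfies $q(t_j)=2^{-j}$. This gives all the claims except (5).

To prove (5), choose an integer $m\ge0$ with $|c'(y_n)|>2^{-m}\varepsilon_n$ for large $n$. Let $j=j(n)$ be the level of $(\varepsilon_n,\sigma_n)$. Then $q(1-y_n)>2^{-j-m}$, so $1-y_n>t_{j+m}$. Integrating $q$ over $[t_{j+m+1},t_{j+m}]$, we get
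$$\frac{c(y_n)}{\sigma_n}\ge\frac{2^{-j-m-1}\rho_{j+m}}{\sigma_n}\ge2^{-2m-1}\frac{\zeta_j}{2^j\sigma_n}.$$
Along a subsequence with $j$ constant, this tends to infinity because $\sigma_n\to0$. Along a subsequence with $j\to\infty$, it does so because $2^j\sigma_n\le\eta_j$. □

Define
$$\theta(t)=1+\int_1^t\chi,\qquad\Theta(t)=\frac12+\int_1^t\theta,\qquad F(x,y)=\Theta(x+c(y))-\frac{x^2}2 .$$
The function $F$ is a smoothed augmented Lagrangian for the constraint $c(y)\le0$. We have $\theta\ge0$ and $0\le\theta'\le1$. Also $\theta(t)\ge t$, with equality exactly when $t\ge1$. Hence $F$ is $C^\infty$ and concave/convex on $\mathbb R\times\mathbb R$, and
$$F_x=\theta(x+c(y))-x\ge c(y),\qquad F_y=\theta(x+c(y))\,c'(y).\tag{6}$$
Moreover,
$$F(x,y)=xc(y)+\tfrac12c(y)^2\ \text{ for }x\ge1,\qquad F(x,1)<0\ \text{ for }x<1.\tag{7}$$

We first drop uniqueness.

**Theorem 4.1.** *There are $C^\infty$ concave/convex functions on $\mathbb R\times\mathbb R$ with, respectively,*

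1. *$S=[1,\infty)^2$ and $|x_p|\to\infty$;*
2. *$S=[1,2]^2$ and $x_p\to2$, whereas $\bar x=1$.*

*Proof.* Take $f(x,y)=F(x,y)-\kappa(x)+\kappa(y)$, with $\kappa=0$ in the first case and $\kappa(t)=c(3-t)$ in the second. The latter function is convex and nondecreasing, and vanishes exactly for $t\le2$.

By (6), the points of the stated sets are critical, and so they are saddle points. There are no others, because $S_X$ consists of maximizers of $f(\cdot,1)$ and $S_Y$ of minimizers of $f(1,\cdot)$, and these are given by (7).

The point $(x,y)=(x_p,y_p)$ satisfies
$$F_x(x,y)=\sigma x+\kappa'(x),\qquad\theta(x+c(y))\,|c'(y)|=\varepsilon y+\kappa'(y).$$
We claim that there is no sequence $p_n\to0$ in $E$ such that $x_{p_n}$ is bounded and $\kappa'(x_{p_n})=0$. For such a sequence, the first equation and (6) would give $c(y_{p_n})=O(\sigma_n)$, and so $\liminf y_{p_n}\ge1$. The factor $\theta$ in the second equation would be bounded, whence $\liminf|c'(y_{p_n})|/\varepsilon_n>0$. This contradicts (5).

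The claim proves 1. In the second case, (3) with $y=1$ shows that $f(x_p,1)$ tends to the maximum of the concave function $f(\cdot,1)$. So the distance from $x_p$ to $[1,2]$ tends to zero. The claim excludes cluster points smaller than $2$. □

**Remark 4.1.** Here $C^\infty$ cannot be replaced by real analytic. Let $f$ be analytic, concave/convex and solvable on a product of Euclidean spaces. The convex set $S=\{\nabla f=0\}$ is then affine, say $S=(\bar x+L)\times(\bar y+M)$. Each $f(\cdot,y)$ is bounded below by $v$ on $\bar x+L$, so it is invariant under translations by $L$ ([Ro, Section 8]). The same holds for $M$. Thus $(x_p,y_p)\in L^\perp\times M^\perp$, where $f$ has only one saddle point. The theorem of [CL] gives convergence for arbitrary $p\to0$.

Theorems 3.1 and 4.1 together give the characterization we were looking for. Write $E^*=\{(\sigma,\varepsilon):(\varepsilon,\sigma)\in E\}$.

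**Corollary 4.1.** *Let $E\subset Q$ be any set accumulating at the origin. Consider all solvable problems in the Hilbert setting, and take limits and cluster points in norm as $p\to0$ in $E$.*

1. *$\bar x$ is a cluster point of $x_p$ for every problem if and only if $E$ is not thin.*
2. *$x_p\to\bar x$ for every problem if and only if $\liminf\sigma/\varepsilon>0$.*
3. *$(\bar x,\bar y)$ is a cluster point of $(x_p,y_p)$ for every problem if and only if $E$ is not of the form $U\cup V^*$ with $U,V$ thin.*

*Proof.* Item 1 is contained in Theorems 3.1 and 4.1.

If $\liminf\sigma/\varepsilon>0$, no sequence in $E$ tending to $0$ is thin, by Proposition 1.1. So each such sequence has a subsequence along which $x_p\to\bar x$. Otherwise $E$ contains a sequence tending to $0$ with $\sum\sigma_n/\varepsilon_n<\infty$. It is thin, and Theorem 4.1 applies to it. This proves 2.

By Theorem 3.1 for both players, $(x_p,y_p)\to(\bar x,\bar y)$ outside a set $N_1\cup N_2^*$ with $N_1,N_2$ thin. If $(\bar x,\bar y)$ is not a cluster point along $E$, then some $E_r$ lies in this set, and $E$ has the stated form. Conversely, let $E=U\cup V^*$. Let $f^U,f^V$ be given by the first part of Theorem 4.1, taking the zero function for a set that does not accumulate at the origin. Consider
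$$f\big((x,x'),(y,y')\big)=f^U(x,y)-f^V(y',x').$$
Then $|x_p|\to\infty$ along $U$ and $|y'_p|\to\infty$ along $V^*$. This proves 3. □

For example, on the curve $\varepsilon=\sigma\log(1/\sigma)$ there is a smooth planar problem with $\liminf|x_p-\bar x|=0$ and $\limsup|x_p|=\infty$.

We now return to a thin set $E$, keep uniqueness, and drop finite dimension. The next example uses the diagonal operators familiar from linear ill-posed problems.

**Theorem 4.2.** *There is a continuous function on $\ell^2\times\ell^2$, affine in each variable and with only one saddle point, such that $\|x_p\|\to\infty$.*

*Proof.* For a bounded positive sequence $a$ and for $b\in\ell^2$, the function
$$f(x,y)=\sum_ka_kx_k(b_k-y_k)$$
has $(0,b)$ as its only saddle point. Solving $a_k(b_k-y_k)=\sigma x_k$ and $a_kx_k=\varepsilon y_k$ gives
$$(x_p)_k=\frac{\varepsilon a_kb_k}{a_k^2+\varepsilon\sigma}.\tag{8}$$

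As indices we use the pairs $k=(i,j)$ for which the box $[2^{-j},2^{1-j})\times[2^{-i},2^{1-i})$ meets $E$. For these pairs $2^{-i}\le s_j$, so $\sum_k2^{j-i}\le2\sum_j\eta_j<\infty$. Choose positive numbers $m_k\to\infty$ with $\sum_km_k^22^{j-i}<\infty$, and put
$$a_k=2^{-(i+j)/2},\qquad b_k=m_k2^{(j-i)/2}.$$
If $p$ lies in the box $k$, then (8) gives $\|x_p\|\ge m_k/5$. As $p\to0$, the index $k$ leaves every finite set. □

The possible speeds of divergence can also be identified.

**Corollary 4.2.** *Let $p_n\to0$ in $Q$, with $\varepsilon_{n+1}\le\varepsilon_n$ and $\sigma_{n+1}\le\sigma_n/2$, and let $0<m_n\to\infty$. There is a solvable problem in the Hilbert setting with $\|x_{p_n}\|\ge m_n$ for all $n$ if and only if $\sum_nm_n^2\sigma_n/\varepsilon_n<\infty$.*

*Proof.* If there is such a problem, then $h(x_{p_n})-h(\bar x)\ge m_n^2/4$ from some index on. Apply (2) starting at that index. Its weights are at least $\sigma_n/(2\varepsilon_n)$, so the series converges. For the converse, take $a_n=\sqrt{\varepsilon_n\sigma_n}$ and $b_n=2m_n\sqrt{\sigma_n/\varepsilon_n}$ in (8). □

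On a set that is not thin, the regularized solutions of a solvable problem determine $\bar x$. Indeed, by Lemma 3.1 and Theorem 3.1, it is their cluster point of least norm. One might hope to recover $\bar x$ on a thin set by some other averaging or extrapolation. The next theorem rules out every procedure that uses only the regularized solutions.

**Theorem 4.3.** *There are three continuous concave/convex functions on $\ell^2\times\mathbb R$ that have the same regularized saddle point $(x_p,y_p)$ for every $p\in E$ near the origin, and such that:*

- *the first two have exactly one saddle point each, with different $x$-components;*
- *the third has no saddle point.*

*Proof.* Let $\hat y_p$ be the minimizer of $F(2,y)+c(2-y)+\varepsilon y^2/2$. The derivative of this function is negative at $0$ and positive at $1$. Hence
$$0<\hat y_p<1,\qquad c(\hat y_p)\le\tfrac12,\qquad(2+c(\hat y_p))\,|c'(\hat y_p)|=\varepsilon\hat y_p .$$
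If $\hat y_p\ge1/2$, then $|c'(\hat y_p)|\ge\varepsilon/5$. Otherwise $|c'(\hat y_p)|\ge|c'(1/2)|\ge|c'(1/2)|\,\varepsilon$. By (5), there is a sequence $r_k$, $k\ge1$, strictly decreasing to $0$ and such that
$$c(\hat y_p)\ge(k+1)\sigma\qquad\text{whenever }p\in E,\ \sigma\le r_k .$$
Put $d_k=2^{-k}r_k$ and $D(\sigma)=\sum_id_i/(d_i+\sigma)$. For $r_{k+1}<\sigma\le r_k$ we have $D(\sigma)\le k+\sum_{i>k}2^{-i}\le k+1$. Consequently
$$0\le c(\hat y_p)-\sigma D(\sigma)\le\tfrac12\qquad\text{whenever }p\in E,\ \sigma\le r_1.\tag{9}$$

Write $x=(t,u)\in\mathbb R\times\ell^2\cong\ell^2$ and define
$$f(t,u,y)=F(2-t,y)+c(2-y)+\min\{t,0\}-\frac12\sum_kd_k(u_k+t-1)^2 .$$
This function is continuous and concave/convex. By (7), $f(1,0,y)\ge0$, with equality only at $y=1$. Also $f(t,u,1)\le0$, and equality forces $u_k=1-t$ for all $k$. Since $u\in\ell^2$, this means $(t,u)=(1,0)$. So $((1,0),1)$ is the only saddle point.

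Let $p$ be as in (9), and put $\hat u_k=d_k/(d_k+\sigma)$. We claim that $((0,\hat u),\hat y_p)$ is the saddle point of $f_p$. Optimality in $y$ is the definition of $\hat y_p$. The partial derivatives in $u$ are $d_k(1-\hat u_k)-\sigma\hat u_k=0$. The derivative in $t$ of the terms other than $\min\{t,0\}$ is
$$-F_x(2,\hat y_p)+\sum_kd_k(1-\hat u_k)=-c(\hat y_p)+\sigma D(\sigma).$$
By (9) it lies in $[-1/2,0]$, while the superdifferential of $\min\{t,0\}$ at $0$ is $[0,1]$. So zero is a supergradient in $x$, and the claim follows.

As the second function take $(t,u,y)\mapsto f(-t,u,y)$. Its only saddle point is $((-1,0),1)$, and by symmetry its regularized saddle point is again $((0,\hat u),\hat y_p)$.

As the third take $(t,u,y)\mapsto f(0,u,y)$. The variables separate, and the regularized saddle point is once more $((0,\hat u),\hat y_p)$. This function has no saddle point, since the infimum $0$ of $\sum_kd_k(u_k-1)^2$ over $\ell^2$ is not attained. □

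## 5. Convex programming

Let $\varphi:\mathbb R^n\to\mathbb R$ and the components of $C:\mathbb R^n\to\mathbb R^l$ be convex, and consider the program
$$\text{minimize }\varphi(y)\quad\text{subject to }C(y)\le0 .$$
Its solution–multiplier pairs are the saddle points of $f(x,y)=\varphi(y)+\langle x,C(y)\rangle$ on $\mathbb R^l_+\times\mathbb R^n$. Regularizing $f$ gives the quadratic penalty method with a Tikhonov term: $y_p$ minimizes
$$\beta_p(y)=\varphi(y)+\frac1{2\sigma}\|C(y)_+\|^2+\frac\varepsilon2\|y\|^2,$$
and $x_p=C(y_p)_+/\sigma$ is the usual multiplier estimate. In [CL, Theorem 4.4], multipliers of perturbed programs are shown to converge when the limit pair is unique. Here we do not assume uniqueness of the multiplier.

**Theorem 5.1.** *Let $E\subset Q$ accumulate at the origin, and let $p\to0$ in $E$. If $E$ is not thin, then for every program with a solution–multiplier pair, the multiplier of least norm is a cluster point of $x_p$. If $E$ is thin, there are two programs with $C^\infty$ data, each with only one solution, such that:*

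1. *the first has one variable and one constraint, its set of multipliers is $[0,\infty)$, and $x_p\to\infty$;*
2. *the second satisfies Slater's condition, its multipliers form the segment from $(1,0)$ to $(0,1)$, and $x_p\to(1,0)$.*

*Proof.* The first assertion is Theorem 3.1. Let $E$ be thin and take $c$ from Lemma 4.1.

For 1, minimize $c(2-y)$ subject to $c(y)\le0$. The only solution is $y=1$, and every $x\ge0$ is a multiplier. The regularized pair satisfies
$$\sigma x=c(y),\qquad x\,|c'(y)|=\varepsilon y+|c'(2-y)| .$$
If $x_p$ were bounded along a sequence, we would have $c(y_p)=O(\sigma)$ and $\liminf y_p\ge1$ along it. Then $\liminf|c'(y_p)|/\varepsilon>0$, contrary to (5).

For 2, minimize $c(2-y)+z$ over $(y,z)\in\mathbb R^2$, subject to $c(y)-z\le0$ and $-z\le0$. Slater's condition holds and the only solution is $(y,z)=(1,0)$. The multipliers are the vectors $x\ge0$ with $x_1+x_2=1$. The regularized point satisfies
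$$\sigma x_1=(c(y)-z)_+,\qquad\sigma x_2=(-z)_+,$$
$$x_1+x_2=1+\varepsilon z,\qquad x_1|c'(y)|=\varepsilon y+|c'(2-y)| .$$
Since $\sigma/\varepsilon\to0$ on $E$, item 2 of Corollary 4.1, with the players exchanged, gives $(y,z)\to(1,0)$. Hence $x_1+x_2\to1$, and $x_1$ is bounded. The last equation and (5) now yield $c(y)/\sigma\to\infty$. As $c(y)-z\le\sigma x_1$, we have $z>0$ for $p$ near the origin. Then $x_2=0$, and so $x_p\to(1,0)$. □

## References

[ASAI] K. Abe, M. Sakamoto, K. Ariu and A. Iwasaki, Asymmetric perturbation in solving bilinear saddle-point optimization, arXiv:2506.05747.

[BCNR] F. Battahi, Z. Chbani, S. K. Niederländer and H. Riahi, Asymptotic behavior of the Arrow–Hurwicz differential system with Tikhonov regularization, arXiv:2411.17656.

[BC] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

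[Br] F. E. Browder, Existence and approximation of solutions of nonlinear variational inequalities, Proc. Nat. Acad. Sci. U.S.A., 56 (1966), 1080–1086.

[CL] E. Caprari and R. E. Lucchetti, Well-posed saddle point problems, J. Nonlinear Convex Anal., 6 (2005), 271–281.

[CM] E. Cavazzuti and J. Morgan, Well-posed saddle point problems, Lecture Notes in Pure and Applied Mathematics 86, Marcel Dekker, New York, 1983, 61–76.

[ET] I. Ekeland and R. Temam, Convex Analysis and Variational Problems, North-Holland, Amsterdam, 1976.

[KNS] J. Koshal, A. Nedić and U. V. Shanbhag, Multiuser optimization: distributed algorithms and error analysis, SIAM J. Optim., 21 (2011), 1046–1081.

[LF] J. Lelong-Ferrand, Étude au voisinage de la frontière des fonctions surharmoniques positives dans un demi-espace, Ann. Sci. École Norm. Sup., 66 (1949), 125–159.

[LX] H.-L. Li and Y.-B. Xiao, Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems, arXiv:2610.39133.

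[Ro] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[TLMO] T. Tsuchiya, B. F. Lourenço, M. Muramatsu and T. Okuno, A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms, arXiv:1912.09696.
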